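\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath}

\newcommand{\acro}[1]{\textsc{#1}}
\newcommand{\agents}{\mathcal{A}}
\newcommand{\act}{\mathbb{A}}
\newcommand{\unit}{\mathbf{e}}
\newcommand{\able}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\comply}[1]{\langle #1\rangle}
\newcommand{\truth}[2]{\|#1\|_{#2}}
\newcommand{\prof}[2]{P^{\eta}_{A}(#1,#2)}
\newcommand{\pre}{\mathit{pre}}
\newcommand{\suc}{\mathit{succ}}
\newcommand{\out}{\mathit{out}}
\newcommand{\nxt}{{\bigcirc}}
\newcommand{\until}{\,\mathcal{U}\,}
\renewcommand{\phi}{\varphi}

\title{One agent at a time: A short proof that norms on anonymous game
  structures are tractable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
  We give a short proof of the theorem of Pedersen, Dyrkolbotn and
  Ka\'zmierczak that the strategic logic \acro{nchatl} can be model
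  checked in polynomial time. The models are anonymous game structures,
  given by a table with one transition for each state and each vector
  of action counts, together with a norm that may treat every agent
  differently. The original proof applies Hall's marriage theorem and
  tests every set of actions. We build the norm-compatible vectors by
  adding one agent at a time, and observe that no intermediate list is
  longer than the table. No matching theory is needed, and the running
  time is polynomial in the sizes of the model and the formula even
  when the number of actions is unbounded.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Alternating-time Temporal Logic (\acro{atl}) \cite{AHK} describes what
coalitions of agents can bring about. Its models specify a transition
for every joint action, so they tend to grow exponentially with the
number of agents. When the structure is \emph{anonymous}, it suffices
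to specify a transition for every \emph{profile}, a vector recording
how many agents take each action \cite{rcgs}. \emph{Normative systems},
or social laws \cite{ST,HRW,AHW}, bring individual differences back
into such a structure by forbidding particular actions to particular
agents.

Pedersen, Dyrkolbotn and Ka\'zmierczak \cite{PDK} combined these ideas
in the logic \acro{nchatl}. Their main result \cite[Theorem~1]{PDK} is
that model checking takes polynomial time in the size of the compact
model and the length of the formula. The difficulty lies in listing the
profiles that a coalition can produce under a norm, without listing its
joint actions. They split the coalition into its complying and
non-complying members, associate a bipartite graph with each candidate
profile of the former, and apply Hall's theorem \cite{Hall}, in
parallel with an argument of Brandt, Fischer and Holzer \cite{BFH} for
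pure Nash equilibria. This yields one inequality for every set of
actions, and their algorithm checks them all. As they point out, it is
polynomial when the number of actions is constant. It is not polynomial
in general: a state with two agents and $m$ actions has $m(m+1)/2$
profiles, but $2^m$ sets of actions. We know of no other published
proof of the theorem.

In this paper we generate the profiles instead of testing them. When an
agent joins a coalition, it adds a unit vector to each profile found so
far, in every way the norm permits. If duplicates are discarded after
each agent, the list never outgrows the transition table, which is part
of the input. These two observations make up Lemma~\ref{lem:profiles}.
They replace the splitting of the coalition, the matching argument, the
loop over sets of actions and the binomial estimates of \cite{PDK}, and
they apply to any number of actions.

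The ingredients have earlier sources. Adding players one at a time is
how Jiang, Leyton-Brown and Bhat \cite{JL,JLB} compute the probability
distribution of action counts in action-graph games, a method also used
for planning in large populations \cite{SCD}. Our recurrence is theirs
with the probabilities forgotten. That a coalition has no more profiles
than there are complete profiles was used for \acro{atl} without norms
in \cite[Section~3.1]{rcgs}. The temporal operators are handled, as in
\cite{PDK}, by the usual fixed point iteration \cite{AHK}, whose
correctness we prove to keep the paper self-contained. Our contribution
is to notice that these suffice for the theorem.

Section~\ref{sec:background} recalls the language, the models and the
norms. Section~\ref{sec:tractable} gives the semantics and the proof,
and Section~\ref{sec:concl} concludes.

\section{Formal Background}
\label{sec:background}

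The framework is that of \cite{PDK}. We write $[k]=\{1,\dots,k\}$, and
$\unit_i$ for the $i$-th unit vector. Vectors are added and compared
coordinate by coordinate. With $p$ ranging over propositional letters
and $C$ over sets of agents, the formulas of \acro{nchatl} are
\[
\phi ::= \top \mid p \mid \neg\phi \mid \phi\lor\phi \mid
\able{C}\nxt\phi \mid \able{C}\Box\phi \mid \able{C}\phi\until\phi
\mid \comply{C}\phi .
\]
The operator $\able{C}$ expresses that $C$ can enforce a temporal goal,
while $\comply{C}$ makes $C$ the set of agents that comply with the
norm.

\subsection{Anonymity}

In an anonymous game structure, all agents have the same actions at a
state, and permuting their choices does not change the next state. Such
a structure is represented by a concurrent game structure with one
role.

\begin{definition}
  A \acro{1rcgs} is a tuple
  $R=\langle\agents,Q,\Pi,\pi,\act,\delta\rangle$. Here $\agents=[n]$,
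  with $n\ge1$, is the set of agents, $Q$ is a finite non-empty set of
  states, and $\pi(q)\subseteq\Pi$ is the set of propositional letters
  true at $q$. The actions at $q$ are $1,\dots,\act_q$, where
  $\act_q\ge1$. The set of \emph{complete profiles} at $q$ is
  \[
  P(q)=\{F\in\mathbb{N}^{\act_q}\mid F_1+\dots+F_{\act_q}=n\},
  \]
  and $\delta$ assigns a state $\delta(q,F)$ to each $q\in Q$ and
  $F\in P(q)$.
\end{definition}

\subsection{Normative systems}

A \emph{normative system} $\eta$ assigns to each state $q$ and agent
$a$ a proper subset $\eta(q,a)\subsetneq[\act_q]$ of forbidden actions.
If $A\subseteq\agents$ is the set of complying agents, the actions open
to $a$ at $q$ form the non-empty set
\[
L_A(q,a)=
\begin{cases}
  [\act_q]\setminus\eta(q,a) & \text{if } a\in A,\\
  [\act_q] & \text{otherwise.}
\end{cases}
\]

A \emph{normative} \acro{1rcgs} is a pair $H=\langle R,\eta\rangle$. As
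an input, $H$ lists its agents and states and gives $\pi$, $\eta$ and
$\delta$ as tables. The table of $\delta$ has
\[
T=\sum_{q\in Q}|P(q)|
\]
rows, which is the measure of size used in \cite{rcgs}. We put
$m=\max_q\act_q$. The vectors $n\unit_i$ are distinct complete
profiles, so $m\le T$. Thus $n$, $m$, $|Q|$ and $T$ are all bounded by
the size of $H$.

\section{Tractable norms for anonymous game structures}
\label{sec:tractable}

Fix a normative \acro{1rcgs} $H$ and a set $A$ of complying agents. The
profile of a joint action is the sum of the unit vectors of the chosen
actions.

\begin{definition}\label{def:prof}
  The set of \emph{compatible $B$-profiles} at $q$, for
  $B\subseteq\agents$, is
  \[
  \prof{q}{B}=\Bigl\{\,\sum_{b\in B}\unit_{\rho(b)} \Bigm|
  \rho(b)\in L_A(q,b)\text{ for all } b\in B\,\Bigr\}.
  \]
\end{definition}

A \emph{$C$-strategy} $s$ selects a profile $s(r)\in\prof{r}{C}$ at
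every state $r$. An $\agents$-strategy $s'$ determines a computation
from $q$, by $\lambda[0]=q$ and
$\lambda[i+1]=\delta(\lambda[i],s'(\lambda[i]))$. The set $\out(s,q)$
of \emph{outcomes} of $s$ consists of these computations, for all $s'$
such that $s(r)\le s'(r)$ for every $r$.

It is convenient to restate this in terms of states. For
$F\in\prof{r}{C}$, let
\begin{equation}\label{eq:succ}
  \suc(r,F)=\{\delta(r,G)\mid G\in\prof{r}{\agents},\ F\le G\}.
\end{equation}
This set is non-empty, since each agent outside $C$ has an action open
to it. Call a map $t:Q\to Q$ a \emph{reply} to $s$ if
$t(r)\in\suc(r,s(r))$ for all $r$. The values of $s'$ at different
states are chosen independently, so the outcomes of $s$ from $q$ are
exactly the sequences $q,t(q),t(t(q)),\dots$ with $t$ a reply to $s$.

\begin{definition}\label{def:truth}
  The set $\truth{\phi}{A}$ of states at which $\phi$ is true under
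  $A$-compliance is defined by induction. The clauses for $\top$, $p$,
  $\neg$ and $\lor$ are the usual ones, and
  $\truth{\comply{B}\phi}{A}=\truth{\phi}{B}$. With
  $X=\truth{\phi}{A}$ and $Y=\truth{\psi}{A}$, a state $q$ belongs to
  \begin{itemize}
  \item $\truth{\able{C}\nxt\phi}{A}$ iff for some $C$-strategy $s$,
    every $\lambda\in\out(s,q)$ has $\lambda[1]\in X$;
  \item $\truth{\able{C}\Box\phi}{A}$ iff for some $C$-strategy $s$,
    every $\lambda\in\out(s,q)$ has $\lambda[i]\in X$ for all $i\ge0$;
  \item $\truth{\able{C}\phi\until\psi}{A}$ iff for some $C$-strategy
    $s$, every $\lambda\in\out(s,q)$ has a position $i\ge0$ with
    $\lambda[i]\in Y$ and $\lambda[j]\in X$ for all $0\le j<i$.
  \end{itemize}
  We write $H,\eta,A,q\models\phi$ for $q\in\truth{\phi}{A}$.
\end{definition}

At two points, the outcomes and the clause for $\mathcal{U}$, the text
of \cite{PDK} admits a second reading. Remarks~\ref{rem:sum} and
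\ref{rem:until} prove the theorem for those readings too.

\subsection{Example}
\label{sec:ex}

We take the situation of \cite[Figure~2]{PDK}. There are three actions.
Agent $c$ may take $1$ or $3$, agent $d$ must take $3$, and agent $e$
is unconstrained. Admitting the agents in this order, we find:
\[
\begin{array}{l@{\qquad}l}
  \emptyset & (0,0,0)\\
  \{c\}     & (1,0,0),\ (0,0,1)\\
  \{c,d\}   & (1,0,1),\ (0,0,2)\\
  \{c,d,e\} & (2,0,1),\ (1,1,1),\ (1,0,2),\ (0,1,2),\ (0,0,3).
\end{array}
\]
Each row is computed from the one above it. The profile $(1,0,2)$
arises twice and is kept once, because the options of later agents do
not depend on how a profile came about.

\subsection{Generating the compatible profiles}

The following lemma is the only step of the proof in which the norm
plays a part.

\begin{lemma}\label{lem:profiles}
  We have $\prof{q}{\emptyset}=\{0\}$ and, for $b\notin B$,
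  \begin{equation}\label{eq:step}
    \prof{q}{B\cup\{b\}}=
    \{F+\unit_i\mid F\in\prof{q}{B},\ i\in L_A(q,b)\}.
  \end{equation}
  Moreover, $|\prof{q}{B}|\le|P(q)|$ for every $B$. Hence any set
  $\prof{q}{B}$ can be listed using at most $nm|P(q)|$ vector
  additions, each followed by a test for duplicates.
\end{lemma}

\begin{proof}
  The empty sum is $0$, and (\ref{eq:step}) is
  Definition~\ref{def:prof} with the summand of $b$ written separately.
  The map $F\mapsto F+(n-|B|)\unit_1$ is an injection of $\prof{q}{B}$
  into $P(q)$, which gives the inequality. Now start from $\{0\}$ and
  apply (\ref{eq:step}) once for each member of $B$, discarding
  duplicates. There are at most $n$ rounds, and each extends at most
  $|P(q)|$ vectors in at most $m$ ways.\qed
\end{proof}

\subsection{Tractable model checking}

What remains is the standard procedure for \acro{atl}. Given $A$ and
$C$, define the monotone operator
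\[
\pre(S)=\{r\in Q\mid \suc(r,F)\subseteq S\text{ for some }
F\in\prof{r}{C}\}.
\]

\begin{lemma}\label{lem:fix}
  Let $X=\truth{\phi}{A}$ and $Y=\truth{\psi}{A}$, and put
  \[
  Z_0=Q,\quad Z_{k+1}=X\cap\pre(Z_k),\qquad
  U_0=\emptyset,\quad U_{k+1}=Y\cup(X\cap\pre(U_k)).
  \]
  Under $A$-compliance, the truth sets of $\able{C}\nxt\phi$,
  $\able{C}\Box\phi$ and $\able{C}\phi\until\psi$ are $\pre(X)$,
  $Z=Z_{|Q|}$ and $U=U_{|Q|}$, respectively.
\end{lemma}

\begin{proof}
  Strategies and replies are chosen state by state, and we leave them
  arbitrary wherever no choice is specified. The claim for $\nxt$ is
  then the definition of $\pre$. By monotonicity the $Z_k$ decrease and
  the $U_k$ increase, so both sequences are constant from $k=|Q|$ on.
  Thus $Z=X\cap\pre(Z)$ and $U=Y\cup(X\cap\pre(U))$.

  \emph{Always.} At each $r\in Z$ choose $s(r)$ with
  $\suc(r,s(r))\subseteq Z$. Outcomes of $s$ from $Z$ stay in
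  $Z\subseteq X$. Conversely, let $s$ be any strategy. The rank of
  $r\notin Z$ is the least $k$ with $r\notin Z_k$. If $r\in X\setminus
  Z$ has rank $k$, then $r\notin\pre(Z_{k-1})$, so we can choose the
  reply with $t(r)\notin Z_{k-1}$. Along the resulting outcome from a
  state outside $Z$, the rank drops at every step taken from $X$. This
  outcome must therefore visit a state outside $X$.

  \emph{Until.} The rank of $r\in U$ is the least $k$ with $r\in U_k$.
  If $r\in U\setminus Y$ has rank $k$, then $r\in X$ and we can choose
  $s(r)$ with $\suc(r,s(r))\subseteq U_{k-1}$. Every outcome of $s$
  from $U$ then passes through states of $X$ of decreasing rank until
  it reaches $Y$. Conversely, let $s$ be any strategy. If $r\in
  X\setminus U$, then $r\notin\pre(U)$, so we can choose the reply with
  $t(r)\notin U$. The resulting outcome from a state outside $U$ avoids
  $U\supseteq Y$ up to and including its first state outside $X$, or
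  forever if there is none. So it does not satisfy the goal.\qed
\end{proof}

\begin{theorem}\label{thm:main}
  For a normative \acro{1rcgs} $H=\langle R,\eta\rangle$ given by its
  tables, a state $q$, a coalition $A$ and a formula $\phi$, one can
  decide whether $H,\eta,A,q\models\phi$ in time polynomial in the size
  of $H$ and the length of $\phi$. No bound on the number of agents or
  of actions is assumed.
\end{theorem}

\begin{proof}
  Compute $\truth{\phi}{A}$ by recursion on $\phi$. The Boolean cases
  are set operations, and $\comply{B}$ only replaces the current set of
  complying agents by $B$. Each occurrence of a subformula is thus
  evaluated once.

  At an operator $\able{C}$, list $\prof{r}{C}$ and $\prof{r}{\agents}$
  for all states $r$. By Lemma~\ref{lem:profiles} this takes at most
  $2nmT$ additions and duplicate tests, and both lists at $r$ have at
  most $|P(r)|$ entries. So $\pre$ can be evaluated by inspecting at
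  most $\sum_r|P(r)|^2\le T^2$ pairs $(F,G)$. By Lemma~\ref{lem:fix},
  at most $|Q|$ evaluations of $\pre$ give the truth set.

  In total there are $O\bigl(|\phi|\,(nmT+|Q|T^2)\bigr)$ steps. Each is
  an addition or comparison of vectors with at most $m$ entries from
  $\{0,\dots,n\}$, or a search or insertion in a list of polynomial
  size, and so takes polynomial time.\qed
\end{proof}

Since $T\le|Q|(n+1)^{m-1}$, we also recover the statement that, for a
fixed number of actions, the running time grows only polynomially with
the number of agents.

\begin{remark}\label{rem:sum}
  Equation (\ref{eq:succ}) follows the definition of outcomes in
  \cite{PDK}. The procedure \texttt{enforce} in that paper adds to $F$
  a profile of the remaining agents, and so works with
  \[
  \suc'(r,F)=\{\delta(r,F+F')\mid F'\in\prof{r}{\agents\setminus C}\}.
  \]
  The two can differ. With two agents and two actions, let agent $1$ be
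  free and agent $2$ be confined to action $1$. For $C=\{1\}$ and
  $F=(1,0)$, the profile $(1,1)$ counts in $\suc$ but not in $\suc'$.
  The theorem holds equally if replies are defined by $\suc'$.
  Lemma~\ref{lem:fix} needs only that the successor sets are non-empty,
  and in the algorithm one lists $\prof{r}{\agents\setminus C}$ in
  place of $\prof{r}{\agents}$ and inspects pairs $(F,F')$.
\end{remark}

\begin{remark}\label{rem:until}
  Our clause for $\mathcal{U}$ is the standard one, which agrees with
  \cite{rcgs} and with the fixed point equation in \cite{PDK}. The
  truth definition printed in \cite{PDK} has $j\in[i]$ in place of
  $0\le j<i$. For that clause, and either successor function, iterate
  $U_{k+1}=Y\cup\pre(X\cap U_k)$ instead. At a state of $U\setminus Y$
  of rank $k$, the coalition forces the next state into
  $X\cap U_{k-1}$, so it achieves the goal from $U$. Against any
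  strategy, there is a reply with $t(r)\notin X\cap U$ for all
  $r\notin U$. If the resulting outcome starts outside $U$ and
  $\lambda[1],\dots,\lambda[i]\in X$, then by induction
  $\lambda[i]\notin U\supseteq Y$. Hence $U$ is again the truth set,
  and the running time is unchanged.
\end{remark}

\section{Conclusion}
\label{sec:concl}

We have reproved the tractability of \acro{nchatl} model checking from
a one-line recurrence and an injection, followed by the usual fixed
point iteration. The time bound is polynomial in the size of the tables
that describe the model, whatever the number of actions.

The argument also shows why norms that distinguish between agents cost
so little. A norm constrains each agent separately, so the agents can
be processed in turn. Anonymity means that only the running count of
their actions needs to be remembered, and the transition table is
already large enough to hold all such counts.

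\begin{thebibliography}{99}

\bibitem{AHW}
T.~{\AA}gotnes, W.~van der Hoek, and M.~Wooldridge.
Robust normative systems and a logic of norm compliance.
\emph{Logic Journal of the IGPL}, 18(1):4--30, 2009.

\bibitem{AHK}
R.~Alur, T.~A. Henzinger, and O.~Kupferman.
Alternating-time temporal logic.
\emph{Journal of the ACM}, 49(5):672--713, 2002.

\bibitem{BFH}
F.~Brandt, F.~Fischer, and M.~Holzer.
Symmetries and the complexity of pure Nash equilibrium.
\emph{Journal of Computer and System Sciences}, 75(3):163--177, 2009.

\bibitem{Hall}
P.~Hall.
On representatives of subsets.
\emph{Journal of the London Mathematical Society}, 10(1):26--30, 1935.

\bibitem{HRW}
W.~van der Hoek, M.~Roberts, and M.~Wooldridge.
Social laws in alternating time: effectiveness, feasibility, and
synthesis.
\emph{Synthese}, 156(1):1--19, 2007.

\bibitem{JL}
A.~X. Jiang and K.~Leyton-Brown.
A polynomial-time algorithm for action-graph games.
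In \emph{Proceedings of AAAI 2006}. AAAI Press, 2006.

\bibitem{JLB}
A.~X. Jiang, K.~Leyton-Brown, and N.~A.~R. Bhat.
Action-graph games.
\emph{Games and Economic Behavior}, 71(1):141--173, 2011.

\bibitem{PDK}
T.~Pedersen, S.~Dyrkolbotn, and P.~Ka\'zmierczak.
Big, but not unruly: Tractable norms for anonymous game structures.
arXiv:1405.6899, 2014.

\bibitem{rcgs}
T.~Pedersen, S.~Dyrkolbotn, P.~Ka\'zmierczak, and E.~Parmann.
Concurrent game structures with roles.
In \emph{Proceedings of the 1st International Workshop on Strategic
Reasoning}, EPTCS 112, pages 61--69, 2013.

\bibitem{ST}
Y.~Shoham and M.~Tennenholtz.
On social laws for artificial agent societies: Off-line design.
\emph{Artificial Intelligence}, 73:231--252, 1995.

\bibitem{SCD}
E.~Sonu, Y.~Chen, and P.~Doshi.
Individual planning in agent populations: Exploiting anonymity and
frame-action hypergraphs.
arXiv:1503.07220, 2015.

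\end{thebibliography}

\end{document}
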